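# A Near-Linear-Time Approximation Scheme for a Car-Like Robot Visiting a Sequence of Waypoints with Field of View Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies shortest paths for a Reeds–Shepp vehicle that must visit $n$ waypoints, each at an orientation from a prescribed interval. The guarantee known so far is additive, and the algorithm attaining it has an unbounded approximation ratio on closely spaced waypoints. When the sequence of waypoints is given, we find a path of length at most $1+\varepsilon$ times the optimum using $O(n\varepsilon^{-3}\log^8(n/\varepsilon))$ operations on real numbers. Nothing is assumed about the spacing, the intervals or the turning radius. We also prove that the exact problem is NP-hard. When the sequence is free, we obtain a randomized $O(\log^3 n)$-approximation, and show that no constant factor is attainable in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Both hardness results hold even without field of view constraints.

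## I. Introduction

Suppose a car-like robot has to pass through $n$ waypoints in the plane, and its orientation at waypoint $i$ has to lie in an interval $I_i$, the field of view. This article asks how well a shortest such route can be approximated. In the first variant of the problem, the order of the visits is prescribed. In the second, the robot chooses the order and returns to its start. The robot is a Reeds–Shepp vehicle: it drives forwards or backwards and has minimum turning radius $\rho$.

Shortest paths between two oriented points were found by Reeds and Shepp [1]. Their description was refined in [2], [3], and more recently in [4]. For the forward-only Dubins vehicle visiting a given sequence, constant factors are known [5], including $1+\pi/3+\varepsilon$ when consecutive waypoints are at least $2\rho$ apart [6]. Enright and Frazzoli [7] studied the growth of Reeds–Shepp tours through many points of a bounded region.

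The closest work is by Rathinam, Manyam and Zhang [8], who introduced the two variants. They solve the problem for two waypoints and insert this solution into a relaxation from [9] that cuts each $I_i$ into $k$ sectors. Their algorithm *Approx* returns a lower bound $Cost_{lb}$ and a feasible solution of length

$$Cost_f\le Cost_{lb}+\frac{3\rho}{k}\sum_i |I_i| \tag{1}$$

[8, Theorem 2 and Corollary 1]. It takes $O(nk^2)$ operations for the first variant. For the second, it solves a one-in-a-set Traveling Salesman Problem (TSP) exactly. We know of no later improvement of (1).

The error in (1) does not shrink with the optimum. Section III gives three waypoints at spacing $r$ for which *Approx* needs $k=\Omega(\sqrt{\rho/r})$ to reach a constant ratio. The aim of this article is to replace (1) by a relative guarantee, at a cost independent of the geometry.

### A. Contributions

- We bound the cost of rotating all the orientations along a path (Section IV). This lets a small table summarize any block of consecutive waypoints.
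- For the first variant, merging these tables gives a $(1+\varepsilon)$-approximation in $O(n\varepsilon^{-3}\log^8(n/\varepsilon))$ real-number operations (Theorem 1). This is the main result. It also sharpens (1) within the running time of *Approx*, up to logarithmic factors (Corollary 1).
- For the second variant, we obtain the ratio $1+\varepsilon$ with an exact one-in-a-set TSP solver, and $O(\log^3 n)$ in randomized polynomial time (Corollary 2).
- We prove that the first variant is NP-hard, and that the second has no polynomial-time constant-factor approximation unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorems 2 and 3).

Geometrically spaced grids are a classical tool for approximate shortest paths [10]. Theorem 3 is related to the recent proof that covering points by lines is NP-hard to approximate within any constant [11]. A vehicle that can reverse makes small sideways moves cheaply, so we need instances that are hard to cover by lines in most small regions simultaneously. We construct these directly. Random sparsification of grids has been used in other point-line problems, for example in [12].

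## II. Review of the Reeds–Shepp Distance

Except in Section VI-B, lengths are scaled so that $\rho=1$. Orientations lie on the circle, and $|\theta-\phi|$ is the distance on it. A trajectory is a solution of

$$\dot x=u_1\cos\theta,\qquad \dot y=u_1\sin\theta,\qquad \dot\theta=u_2,\qquad |u_1|\le1,\quad |u_2|\le 1/\rho .$$

Let $d(z;\theta,\phi)$ be the least duration of a trajectory with displacement $z\in\mathbb R^2$, initial orientation $\theta$ and final orientation $\phi$. This defines a symmetric metric on oriented points.

**Fact 1** ([1], [2]). The least duration is attained and equals the length of a shortest Reeds–Shepp path. It is obtained by comparing a fixed number of explicit formulas.

We may therefore turn in place and drive at reduced speed when bounding $d$. The next fact is immediate.

**Fact 2.** We have $d(z;\theta,\phi)\ge\max\{|z|,|\theta-\phi|\}$. Changing either orientation by $\delta$ changes $d$ by at most $|\delta|$.

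Let $\operatorname{lat}(z,c)$ be the absolute value of the component of $z$ perpendicular to the direction $c$. If a trajectory has displacement $z$ during $[t_0,t_1]$, then

$$\operatorname{lat}(z,c)\le\int_{t_0}^{t_1}|\sin(\theta(t)-c)|\,dt. \tag{2}$$

We also need a version of the parallel parking estimate of [13].

**Fact 3.** $d(z;\theta,\theta)\le|z|+4\sqrt{\operatorname{lat}(z,\theta)}$.

*Proof.* Put $b=\operatorname{lat}(z,\theta)$. The case $b=0$ is trivial. If $b\ge1$, align with $\pm z$, drive, and turn back, in time at most $|z|+\pi$. If $0<b<1$, turn by $\alpha=\sqrt b$, drive a distance $b/\sin\alpha$ to produce the lateral component, turn back, and drive at most $|z|+b\cot\alpha$. The total is at most $|z|+2\alpha+b\cot(\alpha/2)\le|z|+4\alpha$. ∎

## III. Path Planning Problem Statement

The input consists of points $p_1,\dots,p_n$, with $n\ge2$, and nonempty closed arcs $I_1,\dots,I_n$. An arc may be a single angle. It may also be the whole circle, which has no endpoints. Put $z_i=p_{i+1}-p_i$.

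The first variant asks for orientations $\theta_i\in I_i$ minimizing $\sum_{i=1}^{n-1}d(z_i;\theta_i,\theta_{i+1})$. The second asks for orientations $\theta_i\in I_i$ and a cyclic order minimizing the length of the closed tour. The optimum of the variant under discussion is denoted by $Opt$.

Running times count arithmetic operations, comparisons, square roots, and trigonometric functions and their inverses on real numbers. An evaluation of $d$ thus costs $O(1)$. The hardness results concern rational inputs in the usual Turing model.

To see the limitation of *Approx*, take three waypoints with $I_i=[0,\pi/2]$. Let $z_1,z_2$ have length $r$ and directions $0$ and $\pi/(2k)$. The optimum of the sector relaxation is the polygonal line. *Approx* retains its first and last orientations, so it returns a length of at least $\pi/(2k)$. By Fact 3, however, $Opt\le2r+4\sqrt r$.

## IV. Rotating the Orientations Along a Path

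We begin with two waypoints.

**Lemma 1.** Let $z$ have length $r>0$ and direction $\psi$. Put $d=d(z;\theta,\phi)$ and $d'=d(z;\theta+\delta,\phi+\delta)$. Then

(a) $d'\le d+r|\delta|+4\sqrt{r|\delta|}$;

(b) $d'\le\bigl(1+2|\delta|/|\sin(\theta-\psi)|\bigr)d$, provided the sine is nonzero.

*Proof.* Rotate an optimal trajectory by $\delta$ about its starting point. It now has the required orientations, and it misses its target by a vector $w$ with $|w|\le r|\delta|$. Fact 3 gives (a).

For (b), inequality (2) provides a time $t$ at which the original trajectory satisfies

$$|\sin(\theta(t)-\theta)|\ge r|\sin(\theta-\psi)|/d .$$

The unit orientation vectors of the rotated trajectory at times $0$ and $t$ therefore form a basis. By Cramer's rule, each coordinate of $w$ in this basis has absolute value at most $d|\delta|/|\sin(\theta-\psi)|$. Insert straight segments with these signed lengths at the two times. ∎

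Add dummy waypoints $p_0=p_1$ and $p_{n+1}=p_n$. *Leg* $i$ has displacement $z_i$, of length $r_i$ and direction $\psi_i$. Let $\alpha_i(\theta)$ be the distance from $\theta$ to $\{\psi_i,\psi_i+\pi\}$, with $\alpha_i=0$ if $r_i=0$.

A *block* $B=[a,b]$ consists of the $m=b-a$ legs from $p_a$ to $p_b$. A *solution* of $B$ for $(\theta,\phi)$ is a list $\theta_a=\theta,\theta_{a+1},\dots,\theta_b=\phi$ with $\theta_i\in I_i$ for $a<i<b$. Its cost is the sum of $d$ over its legs, and $D_B(\theta,\phi)$ denotes the least cost. In the first variant,

$$Opt=\min_{\theta,\phi}D_{[0,n+1]}(\theta,\phi).$$

A solution of cost $y$ is realized by a trajectory of duration $y$ with $|\theta(t)-\theta|\le t$. By (2), $r_i\sin\alpha_i(\theta)\le y^2/2$. Hence, throughout the block,

$$|\theta_i-\theta|\le y,\qquad r_i\,\alpha_i(\theta)\le\frac{\pi}{4}y^2. \tag{3}$$

Fix parameters $0<\gamma\le1$ and $0<h<R$. For an angle $\kappa$ and numbers $0<u<v$, let the grid $G(\kappa;u,v)$ consist of $\kappa$, $\kappa+\pi$, and the angles

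$$\kappa\pm u(1+\gamma)^j\quad\text{with}\quad 0\le j\le\lceil\log_{1+\gamma}(v/u)\rceil,\quad u(1+\gamma)^j\le\pi .$$

Let $J$ be an arc whose interior avoids this grid, and let $s$ be its distance from $\kappa$. Considering the cases $s<u$, $u\le s<v$ and $s\ge v$ gives

$$|J|\le u,\quad\text{or}\quad |J|\le\gamma s,\quad\text{or}\quad s\ge v. \tag{4}$$

Define $\Gamma_B$ as the union of $\{0,\pi\}$ and the following grids:

- $G(\kappa;h,2R)$ for each endpoint $\kappa$ of each $I_i$ with $a<i<b$;
- $G(\kappa;h^2/r_i,R^2/r_i)$ for $\kappa\in\{\psi_i,\psi_i+\pi\}$ and each leg of $B$ with $r_i>0$.

The ratio $v/u$ in these grids does not involve $r_i$. This is why the running time will be independent of the spacing. A *cell* is a closed arc between consecutive points of $\Gamma_B$.

**Lemma 2.** Suppose the arc $J$ from $\theta$ to $\theta+\delta$, of length $|\delta|$, lies in a cell. A solution for $(\theta,\phi)$ of cost $y\le R$ can be converted in $O(m)$ operations into a solution for $(\theta+\delta,\phi+\delta)$ of cost at most $(1+7\gamma)y+8hm$.

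*Proof.* If $|\delta|\le\max\{h,2\gamma y\}$, change only the two end orientations. By Fact 2, the cost rises by at most $2h+4\gamma y$.

Otherwise add $\delta$ to every orientation. To check feasibility, let $\kappa$ be an endpoint of $I_i$ with $a<i<b$. By (4), its distance from $J$ is at least $|\delta|/\gamma>2y$ or at least $2R$. In both cases it exceeds $y$. By (3), the arc swept by $\theta_i$ is a translate of $J$ by at most $y$, so it avoids $\kappa$. Thus $\theta_i+\delta\in I_i$.

A leg with $r_i=0$ keeps its cost. For any other leg, let $s$ be the distance from $J$ to $\{\psi_i,\psi_i+\pi\}$. By (3), $s<R^2/r_i$. Applying (4) to the nearer of these two angles leaves two cases.

- If $r_i|\delta|\le h^2$, Lemma 1(a) bounds the increase by $h^2+4h$. This is at most $8h$, since $h<|\delta|\le\pi$.
- If $|\delta|\le\gamma s$, then $s>2y$. So $\alpha_i(\theta_i)\ge s/2$ and $|\sin(\theta_i-\psi_i)|\ge s/\pi$. By Lemma 1(b), the cost of the leg grows by a factor of at most $1+2\pi\gamma$.

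Summing over the legs proves the bound. ∎

Let $G_0=G(0;h,2R)$. For an angle $t\in(-\pi,\pi]$, let $[t]$ be the first point of $G_0$ met when moving from $t$ towards $0$. By (4),

$$|t-[t]|\le h+\gamma\,|[t]|\qquad\text{whenever }|[t]|\le R. \tag{5}$$

The *representative* of $(\theta,\phi)$ in $B$ is the pair $(\hat\theta,\hat\phi)$, where $\hat\theta$ is a point of $\Gamma_B$ nearest to $\theta$ and $\hat\phi=\hat\theta+[\phi-\theta]$. Put

$$\Psi_B(y)=(1+8\gamma)y+9hm .$$

**Lemma 3.** A solution of cost $y\le R$ for either of the pairs $(\theta,\phi)$ and $(\hat\theta,\hat\phi)$ can be converted in $O(m)$ operations into a solution for the other, of cost at most $\Psi_B(y)$.

*Proof.* In either direction, (3) gives $|[\phi-\theta]|\le y$. Apply Lemma 2 to match the initial orientations. By (5), the final orientation then needs a change of at most $h+\gamma y$. Apply Fact 2. ∎

## V. Algorithm *Merge* for the Path Planning Problem

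We describe *Merge* for the first variant and treat the second afterwards. Let $0<\varepsilon\le1$.

1. *Estimate the scale.* Compute $L=\min_\theta g(\theta)$, where
$$g(\theta)=\max\Bigl\{\max_i r_i,\ \max_i\operatorname{dist}(\theta,I_i),\ \max_i\sqrt{r_i\alpha_i(\theta)}\Bigr\}.$$
If $L=0$, use a minimizing angle at every waypoint and stop. Otherwise set
$$H=\lceil\log_2(n+1)\rceil,\quad \gamma=\frac{\varepsilon}{72H},\quad h=\frac{\varepsilon L}{76(n+1)H},\quad R=14nL .$$

2. *Form the blocks.* Halve $[0,n+1]$ recursively to obtain a binary tree of height $H$. For a leaf $B=[i,i+1]$, define $\tilde D_B(\theta,\phi)=d(z_i;\theta,\phi)$.

3. *Compute tables from the leaves upwards.* Let $B$ have children $B'=[a,c]$ and $B''=[c,b]$. For all $\theta\in\Gamma_B$ and $\phi\in\theta+G_0$, store
$$T_B(\theta,\phi)=\min_\mu\bigl\{\tilde D_{B'}(\theta,\mu)+\tilde D_{B''}(\mu,\phi)\bigr\}$$
and a minimizing $\mu$. The candidates $\mu$ are the points of $(\theta+G_0)\cap I_c$ and the endpoints of $I_c$. For an arbitrary pair, define $\tilde D_B(\theta,\phi)=\Psi_B\bigl(T_B(\hat\theta,\hat\phi)\bigr)$.

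4. *Recover a path.* Take the smallest entry in the table of the root and construct a solution for it, as in Lemma 5(a) below.

**Lemma 4.** We have $L\le Opt\le7nL$, and step (1) takes $O(n\log^2n)$ operations.

*Proof.* If $\theta$ is the initial orientation of an optimal path, (3) and Fact 2 give $g(\theta)\le Opt$.

Conversely, let $g(\theta)=L$. With orientation $\theta$ at both ends, each leg costs at most $5L$ by Fact 3. Moving every orientation to the nearest point of its interval adds at most $2L$ per leg.

On $[0,2\pi]$, the function $g^2$ is the upper envelope of $O(n)$ arcs of polynomials of degree at most two. Such an envelope has $O(n\log n)$ pieces and is computed by divide and conquer in $O(n\log^2n)$ operations [14]. Minimize over each piece. ∎

**Lemma 5.** Let $B$ be a block of the tree with $m$ legs and height $j$.

(a) If a value $T_B(\theta,\phi)$ or $\tilde D_B(\theta,\phi)$ is at most $R$, one can construct a solution for $(\theta,\phi)$ whose cost is at most that value.

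(b) If $W:=e^{18\gamma j}\bigl(D_B(\theta,\phi)+19hmj\bigr)\le R$, then $\tilde D_B(\theta,\phi)\le W$.

*Proof.* Both statements hold at the leaves, and we use induction on $j$.

(a) If $T_B(\theta,\phi)\le R$, both summands at the stored $\mu$ are at most $R$. Their solutions can be concatenated because $\mu\in I_c$. If $\tilde D_B(\theta,\phi)\le R$, then $T_B(\hat\theta,\hat\phi)\le R$. Construct a solution for this entry and apply Lemma 3.

(b) Write $D=D_B(\theta,\phi)$ and $\hat D=D_B(\hat\theta,\hat\phi)$. Since $D\le R$, Lemma 3 gives

$$\hat D\le e^{8\gamma}(D+9hm)\le R .$$

Let $\mu^*$ be the orientation at $p_c$ in a solution of cost $\hat D$ for $(\hat\theta,\hat\phi)$. Move from $\mu^*$ towards $\hat\theta+[\mu^*-\hat\theta]$, stopping earlier if an endpoint of $I_c$ is met. This reaches a candidate $\mu$ of step (3). Inequalities (3) and (5) give $|\mu-\mu^*|\le h+\gamma\hat D$. By Fact 2 and $m\ge2$,

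$$D_{B'}(\hat\theta,\mu)+D_{B''}(\mu,\hat\phi)\le(1+2\gamma)\hat D+2h\le e^{10\gamma}(D+10hm).$$

The children have heights at most $j-1$, and $m$ legs in total. Their two bounds in (b) therefore sum to at most

$$W'=e^{18\gamma j-8\gamma}(D+19hmj-9hm)\le R .$$

So the induction hypothesis applies to both, and $T_B(\hat\theta,\hat\phi)\le W'$. Finally, $\tilde D_B(\theta,\phi)\le e^{8\gamma}W'+9hm\le W$. ∎

**Theorem 1.** For every instance of the first variant and every $0<\varepsilon\le1$, *Merge* finds a feasible path of length at most $(1+\varepsilon)Opt$ in $O(n\varepsilon^{-3}\log^8(n/\varepsilon))$ real-number operations.

*Proof.* If $L=0$, the output has length zero. Otherwise apply Lemma 5(b) to an optimal pair at the root. By Lemma 4,

$$W\le e^{\varepsilon/4}(1+\varepsilon/4)\,Opt\le(1+\varepsilon)\,Opt\le R .$$

The smallest root entry is therefore at most $(1+\varepsilon)Opt$. Lemma 5(a) produces the path, from which the dummy legs are dropped.

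Since $R/h=O(n^2\varepsilon^{-1}\log n)$, each grid has $N=O(\varepsilon^{-1}\log^2(n/\varepsilon))$ points. A block with $m$ legs has $O(mN^2)$ entries, each with $O(N)$ candidates. After sorting the grids, a candidate is evaluated by binary search in $O(\log(n/\varepsilon))$ operations. The values of $m$ sum to $O(n\log n)$ over the tree. Step (3) thus takes $O(nN^3\log^2(n/\varepsilon))$ operations. Step (4) performs at most one conversion per block, and steps (1), (2) and (4) all fit within this bound. ∎

**Corollary 1.** For the first variant and any integer $k\ge1$, a feasible solution and a lower bound satisfying

$$Cost_f\le Cost_{lb}+\min\Bigl\{k^{-2/3}\,Cost_{lb},\ \frac{\rho}{k}\sum_{i=2}^{n-1}|I_i|\Bigr\}$$

can be computed in $O(nk^2\log^8(nk))$ operations.

*Proof.* Run *Merge* with $\varepsilon=k^{-2/3}$. Its length divided by $1+\varepsilon$ is a lower bound. Also run *Approx* with $k$ sectors. In its relaxed solution, the arrival and departure angles at $p_i$ differ by at most $|I_i|/k$. By Fact 2, making them equal costs at most $\rho|I_i|/k$. Keep the shorter path and the larger lower bound. ∎

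### A. Extension to the second variant

**Corollary 2.** For the second variant and $0<\varepsilon\le1$, a tour of length at most $(1+\varepsilon)Opt$ can be found by solving $\operatorname{poly}(n/\varepsilon)$ one-in-a-set TSPs exactly, each with $\operatorname{poly}(n/\varepsilon)$ nodes. A tour of expected length $O(\log^3n)\,Opt$ can be found in randomized polynomial time.

*Proof.* Compute $L$ for the waypoints in their input order. We may assume $L>0$. Up to sign, each $z_i$ is the displacement of an optimal tour over some time interval. The argument for (3) therefore gives $L\le Opt$. Traversing the path of Lemma 4 in both directions gives $Opt\le14nL$.

Set $R=28nL$, $\gamma=\varepsilon/14$ and $h=\varepsilon L/(20(n+2))$. Form $\Gamma$ in the same way as $\Gamma_B$, using all the intervals and the legs between all pairs of waypoints.

With a dummy leg at each end, an optimal tour is a solution for some pair $(\theta,\theta)$ of a block with $n+2$ legs. The grid of this block is contained in $\Gamma$. Lemma 2 yields a closed feasible trajectory that starts at an orientation $\hat\theta\in\Gamma$ and has length at most

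$$(1+\varepsilon/2)\,Opt+8h(n+2)\le R .$$

Its orientations lie within $R$ of $\hat\theta$. Keep one feasible visit to each waypoint. Move its orientation towards $\hat\theta$ until it reaches an endpoint of its interval or an angle $\hat\theta+jh$ with integer $|j|\le R/h$. This adds at most $2hn$, so the length is at most $(1+\varepsilon)Opt$. It thus suffices to solve, for each $\hat\theta\in\Gamma$, the one-in-a-set TSP on these feasible orientations.

For the last statement take $\varepsilon=1$. The group Steiner tree problem with $n$ groups in an $N$-point metric has a randomized $O(\log^2N\log n)$-approximation [15], [16]. An optimal tree is no longer than an optimal tour, and doubling a tree gives a tour. ∎

## VI. Hardness of the Path Planning Problem

In this section every $I_i$ is the whole circle.

**Theorem 2.** The first variant is NP-hard, even when all but two of the waypoints are collinear.

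**Theorem 3.** Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the second variant has no polynomial-time constant-factor approximation, even when the waypoints lie in a square of side $\rho$.

The two subsections below prove these theorems. Notation introduced in each is local to it.

### A. The sequence is given

**Lemma 6.** A trajectory with duration $T$, displacement $z$ and net turn $\Delta=\int_0^Tu_2\,dt$ attains an orientation $c$ for which

$$4\operatorname{lat}(z,c)\le T^2-\tfrac14(T-|\Delta|)^2 .$$

*Proof.* Lift $\theta(t)$ to the real line. Let its range have length $\omega$ and midpoint $c$. The orientation crosses the whole range at rate at most one, so

$$\int_0^T\bigl(\omega/2-|\theta(t)-c|\bigr)\,dt\ge\omega^2/4 .$$

By (2), $4\operatorname{lat}(z,c)\le2T\omega-\omega^2=T^2-(T-\omega)^2$. Visiting both extremes of the range requires $T\ge2\omega-|\Delta|$. Hence $0\le T-|\Delta|\le2(T-\omega)$. ∎

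*Proof of Theorem 2.* We reduce from Partition, which is NP-complete [17]: given positive integers $a_1,\dots,a_m$, decide whether $\sum s_ia_i=0$ for some signs $s_i$.

Let $A=\sum a_i$ and $\sigma=(CmA)^{-2}$, where $C$ is a sufficiently large absolute integer constant. Put $b_i=\sigma a_i/A$, so that $\sum b_i=\sigma$. The successive displacements between waypoints are

$$(8\sigma^2,0),\ (0,b_1^2),\ \dots,\ (0,b_m^2),\ (8\sigma^2,0).$$

Suppose the signs exist. Consider a turn at unit rate through an angle $\pm2a$, driven at speed $-u$ in its first half and $u$ in its second, with $|u|\le1$. Its displacement is perpendicular to the middle orientation. As $u$ varies, it takes every signed value of magnitude at most $4\sin^2(a/2)$.

For $a=(1+\sigma)b_i$, this bound is at least $b_i^2$. Inserting a straight segment of length at most $b_i^2$ in the middle therefore realizes the displacement $(0,b_i^2)$ with net turn $2s_i(1+\sigma)b_i$. These turns sum to zero, so both horizontal legs can be driven straight. Hence

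$$Opt\le16\sigma^2+2(1+\sigma)\sigma+\sigma^2=2\sigma+19\sigma^2 .$$

Conversely, suppose a path has length $y\le2\sigma+20\sigma^2\le3\sigma$. Let $\beta\in[0,\pi/2]$ be the angle between the horizontal axis and the orientation at the end of the first leg. By (2), that leg costs at least $4\sigma\sqrt{\sin\beta}$. Every orientation $c$ on the path satisfies $|\cos c|\ge1-\sin\beta-3\sigma$.

Let $T_i$ and $\Delta_i$ be the duration and net turn of the $i$th vertical leg. Lemma 6 and $\sqrt{|\cos c|}\ge|\cos c|$ give

$$T_i\ge2b_i(1-\sin\beta-3\sigma). \tag{6}$$

Summing, $y\ge2\sigma+2\sigma\sqrt{\sin\beta}-6\sigma^2$, so $\beta=O(\sigma^2)$. All implied constants here are absolute. The same argument applies at the start of the last leg. Thus $\sum\Delta_i$ is within $O(\sigma^2)$ of a multiple of $\pi$. Since $|\sum\Delta_i|\le3\sigma$, we get $\sum\Delta_i=O(\sigma^2)$.

Next, (6) and $\sum T_i\le y$ imply $T_i=2b_i+O(\sigma^2)$. A second use of Lemma 6 gives

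$$(T_i-|\Delta_i|)^2\le4\bigl(T_i^2-4b_i^2(1-O(\sigma))\bigr)=O(\sigma^3).$$

Hence $|\Delta_i|=2b_i+O(\sigma^{3/2})$. With $s_i$ the sign of $\Delta_i$, it follows that $\sum s_ia_i=O(mA\sqrt\sigma)=O(1/C)$. For large $C$, this integer is zero. ∎

### B. The sequence is free

*Proof of Theorem 3.* For each fixed $q\ge3$, it is NP-hard to approximate the vertex cover number $\tau$ of a $q$-uniform hypergraph within any constant below $q-1$ [18]. Take such a hypergraph with vertices $V=\{m+1,\dots,2m\}$ and edge set $E\ne\emptyset$. With $C$ a sufficiently large integer depending only on $q$, put

$$s=m|E|,\qquad U=Cs^{10},\qquad M=U^{2q+1},\qquad \rho=M^3,\qquad F=\rho^2/|E| .$$

Let $\Omega=\{0,\dots,\rho-1\}^2$. For $v\in V$, a *$v$-line* is a line $x+vy=j$ that meets $\Omega$. Write $\ell_v(z)$ for the $v$-line through $z\in\Omega$. Select each of these lines independently with probability $1/s$, and put

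$$Z_e=\{z\in\Omega:\ \ell_v(z)\text{ is selected for every }v\in e\}.$$

The waypoints are the points of $\bigcup_{e\in E} Z_e$. The instance has polynomial size. We show that, with probability at least $0.7$,

$$\tau F/64\le Opt\le300\,\tau F. \tag{7}$$

The constants in (7) do not depend on $q$. A constant-factor approximation of $Opt$ would therefore approximate $\tau$ within a constant independent of $q$. Taking $q$ large then proves the theorem.

*Upper bound.* The selected $v$-lines with $v$ in a fixed minimum vertex cover contain all the waypoints. There are at most $3m\rho$ lines for each $v$, so the expected number of these selected lines is at most $3\tau m\rho/s$. Reaching one and traversing it across the square costs at most $(2\sqrt2+2\pi)\rho<10\rho$. Hence $\mathbb E[Opt]\le30\tau F$. By Markov's inequality, the upper bound in (7) holds with probability at least $0.9$.

*From tours to line covers.* Divide $\Omega$ into $M\times M$ tiles. Let $K_Q$ be the least number of lines, of any direction, covering the waypoints in a tile $Q$.

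A piece of trajectory of duration at most $M$ lies in a rectangle with sides $M$ and $M^2/(2\rho)$. Every triangle in this rectangle has area at most $1/4$, whereas a nondegenerate lattice triangle has area at least $1/2$. So the waypoints on the piece are collinear. They also belong to at most four tiles. Cutting an optimal tour into such pieces gives

$$\sum_QK_Q\le4(Opt/M+1). \tag{8}$$

*From line covers to vertex covers.* Let $\mathcal L_Q$ be the set of all $v$-lines, $v\in V$, that meet $Q$. Given weights $\nu$ on lines and a set $\mathcal C$ of lines, let $\nu_{\mathcal C}$ be $\nu$ with its values on $\mathcal C$ replaced by zero. Define

$$\Phi_Q(\nu)=\min_{\mathcal C\subseteq\mathcal L_Q}\Bigl[\frac{2M}{m}\sum_{\ell\in\mathcal C}\nu(\ell)+\sum_{z\in Q}\sum_{e\in E}\prod_{v\in e}\nu_{\mathcal C}(\ell_v(z))\Bigr]. \tag{9}$$

First let all weights equal one. For each $z$, the vertices $v$ with $\ell_v(z)\in\mathcal C$, together with one vertex from each edge they miss, form a vertex cover. Each line of $\mathcal L_Q$ contains at most $2M/m$ points of $Q$. Summing over $z$ gives $\Phi_Q(\mathbf 1)\ge\tau M^2$.

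Now let $\nu$ equal $s$ on selected lines and $0$ on the others. Lemma 7 in the Appendix shows that $\mathbb E|\Phi_Q(\nu)-\Phi_Q(\mathbf 1)|\le M^2/20$. By Markov's inequality, with probability at least $0.9$,

$$\sum_Q\Phi_Q(\nu)\ge\tau\rho^2-\rho^2/2\ge\tau\rho^2/2. \tag{10}$$

Call a line of the plane *foreign* to $e$ if it is not a $v$-line for any $v\in e$. Along a foreign line, the events $z\in Z_e$ depend on disjoint sets of selections. They are therefore independent, each with probability $s^{-q}$. A line contains at most $M$ points of a tile, and $s^{-q}M\ge\sqrt M$. By Chernoff's bound, the inequality

$$|\ell\cap Q\cap Z_e|\le2s^{-q}M \tag{11}$$

fails for a foreign line $\ell$ with probability at most $e^{-\sqrt M/3}$. It is trivial unless $\ell$ contains two points of $Q$, which leaves at most $\rho^4|E|\le M^{13}$ triples $(\ell,Q,e)$. So with probability at least $0.9$, (11) holds whenever $\ell$ is foreign to $e$.

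On this event, take an optimal line cover for $Q$, and let $\mathcal C$ consist of its members in $\mathcal L_Q$. The first term of (9) is at most $2M|E|K_Q$. Each nonzero product in the second term equals $s^q$ and comes from a point of $Z_e$ covered by a line foreign to $e$. By (11), the second term is also at most $2M|E|K_Q$.

Thus $\Phi_Q(\nu)\le4M|E|K_Q$. Together with (8) and (10), this yields $Opt\ge\tau F/32-M\ge\tau F/64$. ∎

## VII. Conclusions

For a given sequence of waypoints, the Reeds–Shepp problem with field of view constraints is NP-hard, but any fixed relative accuracy can be reached in a near-linear number of operations. For a free sequence, the best ratio attainable in randomized polynomial time is $O(\log^3n)$, and it is not constant unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Closing this gap remains open. The constants and logarithmic factors in Theorem 1 have not been optimized, and an experimental comparison of *Merge* with *Approx* is left for future work.

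## References

[1] J. A. Reeds and L. A. Shepp, "Optimal paths for a car that goes both forwards and backwards," *Pacific J. Math.*, vol. 145, pp. 367–393, 1990.

[2] H. J. Sussmann and G. Tang, "Shortest paths for the Reeds–Shepp car: A worked out example of the use of geometric techniques in nonlinear optimal control," Rutgers University, Report SYCON-91-10, 1991.

[3] P. Souères and J.-P. Laumond, "Shortest paths synthesis for a car-like robot," *IEEE Trans. Automatic Control*, vol. 41, 1996.

[4] I. Ibrahim, W. Decré, and J. Swevers, "Accelerated Reeds–Shepp and under-specified Reeds–Shepp algorithms for mobile robot path planning," arXiv:2504.05921, 2025.

[5] J.-H. Lee, O. Cheong, W.-C. Kwon, S. Y. Shin, and K.-Y. Chwa, "Approximation of curvature-constrained shortest paths through a sequence of points," *Proc. ESA*, pp. 314–325, 2000.

[6] S. Rathinam and P. Khargonekar, "An approximation algorithm for a shortest Dubins path problem," arXiv:1604.05064, 2016.

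[7] J. J. Enright and E. Frazzoli, "The traveling salesman problem for the Reeds–Shepp car and the differential drive robot," *Proc. IEEE CDC*, 2006.

[8] S. Rathinam, S. G. Manyam, and Y. Zhang, "Path planning algorithms for a car-like robot visiting a set of waypoints with field of view constraints," arXiv:1809.03712, 2018.

[9] S. G. Manyam and S. Rathinam, "On tightly bounding the Dubins traveling salesman's optimum," *J. Dynamic Systems, Measurement, and Control*, vol. 140, 2018.

[10] C. H. Papadimitriou, "An algorithm for shortest-path motion in three dimensions," *Information Processing Letters*, vol. 20, 1985.

[11] "Ruling out constant-factor approximations for hitting lines and point guarding," preprint, arXiv:2612.45013.

[12] J. Balogh and J. Solymosi, "On the number of points in general position in the plane," *Discrete Analysis*, 2018.

[13] J.-P. Laumond, P. E. Jacobs, M. Taïx, and R. M. Murray, "A motion planner for nonholonomic mobile robots," *IEEE Trans. Robotics and Automation*, vol. 10, 1994.

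[14] M. Sharir and P. K. Agarwal, *Davenport–Schinzel Sequences and Their Geometric Applications*. Cambridge University Press, 1995.

[15] N. Garg, G. Konjevod, and R. Ravi, "A polylogarithmic approximation algorithm for the group Steiner tree problem," *J. Algorithms*, vol. 37, 2000.

[16] J. Fakcharoenphol, S. Rao, and K. Talwar, "A tight bound on approximating arbitrary metrics by tree metrics," *J. Computer and System Sciences*, vol. 69, 2004.

[17] R. M. Karp, "Reducibility among combinatorial problems," in *Complexity of Computer Computations*, 1972.

[18] I. Dinur, V. Guruswami, S. Khot, and O. Regev, "A new multilayered PCP and the hardness of hypergraph vertex cover," *SIAM J. Computing*, vol. 34, 2005.

[19] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

[20] O. Goldreich, S. Goldwasser, and D. Ron, "Property testing and its connection to learning and approximation," *J. ACM*, vol. 45, 1998.

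## Appendix

We use the notation of Section VI-B. The proof replaces an arbitrary weight function by a sparse random one, in the manner of Maurey's empirical method [19] and the sampling arguments of [20].

**Lemma 7.** If $C$ is sufficiently large in terms of $q$, then every tile $Q$ satisfies $\mathbb E|\Phi_Q(\nu)-\Phi_Q(\mathbf 1)|\le M^2/20$.

*Proof.* Put $\Lambda=3m^2M$, so that $|\mathcal L_Q|\le\Lambda$. Change the weights from $\mathbf 1$ to $\nu$ for one vertex $v$ at a time. For a $v$-line $\ell$ and a nonnegative function $f$ on $\mathcal L_Q$, define

$$u_\ell(f)=\sum_{z\in\ell\cap Q}\ \sum_{e\ni v}\ \prod_{w\in e\setminus\{v\}}f(\ell_w(z)).$$

Below, sums over $\ell$ run over the $v$-lines in $\mathcal L_Q$.

Fix the part of $\mathcal C$ outside the $v$-lines, and let $f$ be the current weights with that part set to zero. Minimizing (9) over the $v$-lines makes each of them contribute its weight times $\min\{2M/m,u_\ell(f)\}$. Neither $u_\ell(f)$ nor the remaining terms involve the weights of the $v$-lines. The step for $v$ therefore changes $\Phi_Q$ by at most

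$$Y_v=\sup_{f:\,\mathcal L_Q\to[0,s]}|X(f)|,\qquad X(f)=\sum_\ell(\nu(\ell)-1)\min\{2M/m,\,u_\ell(f)\}.$$

Given $f$, round each of its values independently to $0$ or $U$, preserving its expectation. Call the result $f'$. Then $\mathbb E\,u_\ell(f')=u_\ell(f)$. Distinct points of $\ell$ share no $w$-line for $w\ne v$. Hence $u_\ell(f')$ is a sum of at most $M$ independent terms in $[0,U^q]$, and

$$\mathbb E|u_\ell(f')-u_\ell(f)|\le\sqrt M\,U^q=M/\sqrt U .$$

The expected size of the support of $f'$ is at most $\Lambda s/U$. By Markov's inequality, some outcome has support of size at most $3\Lambda s/U$ and satisfies

$$\sum_\ell|u_\ell(f')-u_\ell(f)|\le3\Lambda M/\sqrt U .$$

Let $\mathcal F$ be the set of all $\{0,U\}$-valued functions on $\mathcal L_Q$ with support of size at most $3\Lambda s/U$. It does not depend on $\nu$, and $|\mathcal F|\le(\Lambda+1)^{3\Lambda s/U}$. Since $|\nu(\ell)-1|\le s$,

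$$Y_v\le3s\Lambda M/\sqrt U+\max_{f'\in\mathcal F}|X(f')| .$$

For fixed $f'$, the variable $X(f')$ is a sum of at most $\Lambda$ independent centered terms bounded by $sM$. Hoeffding's maximal inequality gives

$$\mathbb E\max_{f'\in\mathcal F}|X(f')|\le sM\sqrt{2\Lambda\ln(2|\mathcal F|)}=O\Bigl(s^{3/2}\Lambda M\sqrt{(\ln\Lambda)/U}\Bigr).$$

Sum over the $m$ vertices, and use $m\le s$ and $\ln\Lambda=O(q\ln U)$. We obtain

$$\mathbb E|\Phi_Q(\nu)-\Phi_Q(\mathbf 1)|=O\Bigl(s^{9/2}M^2\sqrt{(q\ln U)/U}\Bigr)=O\Bigl(M^2\sqrt{\frac{q\ln(Cs^{10})}{Cs}}\Bigr).$$

This is at most $M^2/20$ for all $s$ once $C$ is large enough in terms of $q$. ∎
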